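# Matroid Semi-Bandits in Sublinear Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tzeng, Ohsaka and Ariu (2024) showed that, for common matroids, a semi-bandit with $K$ arms and rank $D$ can be played in time sublinear in $K$ per round, with the asymptotic regret of `CUCB`. Their proof uses feature rounding, a line arrangement and an induction over the gaps. We give a proof that needs none of these. Their regret bound, with the same constants, follows from pairing two sorted lists and summing $n^{-1/2}$. The argument covers their algorithm `FasterCUCB`, and it also tolerates indices that are $K$ rounds old. Sublinear time therefore requires no dynamic data structure: it suffices to spread one static optimization over $K/2$ rounds. This costs $O(D+\log K)$ per round for uniform, partition and graphical matroids, and $O(D\sqrt K\log K)$ for transversal matroids.

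## 1 Introduction

In a matroid semi-bandit, a learner chooses a base of a rank-$D$ matroid on $K$ arms in each of $T$ rounds, and sees a noisy reward for each chosen arm. Standard examples are choosing $D$ advertisements, a spanning tree of a network, or a set of assignable tasks.

`CUCB` has logarithmic regret on this problem (Kveton et al., 2014), but it runs the greedy algorithm on all $K$ arms in every round. Tzeng, Ohsaka and Ariu (2024), cited below as TOA, removed this cost. Their main result is that `FasterCUCB` has the per-round times in Table 1 and satisfies a regret bound of the same leading order (their Theorem 5.1).

In this work, we reprove that result from two observations.

1. **Each mistake is at most a multiple of the current confidence radius.** Summing the radii gives exactly the logarithmic term of TOA, with no thresholds for pairs of arms, no induction and no telescoping.
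2. **The bound already has room for a delay of $K$ rounds.** A learner may therefore repeat one base while slowly computing the next. We call this learner `DelayedCUCB`.

| Matroid | `FasterCUCB`, as stated by TOA | `DelayedCUCB` |
|---|---|---|
| Any, given a dynamic algorithm | $O(D\,\mathrm{polylog}(T)\,\mathcal T_{\rm update})$ | $O(D+\mathcal T_{\rm update})$ |
| Uniform, partition | $O(D\log K\,\mathrm{polylog}(T))$ | $O(D+\log K)$ |
| Graphical | $O(D\,\mathrm{polylog}(K)\,\mathrm{polylog}(T))$ | $O(D+\log K)$ |
| Transversal | $O(D\sqrt K\,\mathrm{polylog}(T))$ | $O(D\sqrt K\log K)$ |

*Table 1: Time per round after initialization. One may assume $K<T$, since otherwise any fixed base meets the regret bound.*

We also give a short construction of TOA's data structure (their Theorem 4.4), by rounding the query instead of the features. It is needed only for the running time of `FasterCUCB` itself.

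One hypothesis needs care. TOA allow an approximate subroutine, and their proof uses its guarantee arm by arm. We do the same (Assumption 2.1). Appendix A shows that under a guarantee on total weight alone their finite-time bound is false, while its asymptotic form remains true. For the four matroid classes in Table 1, `DelayedCUCB` needs no such hypothesis.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 gives the data structure. Section 5 presents the algorithms and proves the time and regret bounds.

## 2 Preliminaries

**Matroid.** A matroid on $[K]$ is a nonempty family of *independent* sets, closed under taking subsets, with the *augmentation property*: if $I,J$ are independent and $|I|<|J|$, then $I+j$ is independent for some $j\in J\setminus I$. The maximal independent sets are the *bases*, and all have size $D$. We assume that every arm lies in some base, and write $w(B)=\sum_{k\in B}w_k$.

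For uniform, partition and graphical matroids, the greedy algorithm finds a maximum-weight base in $O(K\log K)$ time. A *transversal* matroid is given by a bipartite graph $([K]\cup V,E)$ with $|V|\le K$. Its independent sets are the sets of arms that can be matched into $V$.

**Approximate bases.** Call a base $B$ *$\epsilon$-stable* for weights $w\ge0$ if
$$w_j\le(1+\epsilon)w_k\quad\text{whenever }k\in B,\ j\notin B\text{ and }B-k+j\text{ is a base.}$$
A maximum-weight base is $\epsilon$-stable for every $\epsilon\ge0$. Throughout, $\eta=\epsilon/3$, so $(1+\eta)^2\le1+\epsilon$ when $\epsilon\le 1$.

**Assumption 2.1.** Wherever a dynamic algorithm $\mathcal A$ is used, it maintains an $\eta$-stable base. It initializes in time $\mathcal T_{\rm init}\ge K$, processes one weight change in time $\mathcal T_{\rm update}$, and reports its base in time $O(D)$.

Exact algorithms give this stability. So does the property that TOA use in proving their Lemma 5.2: an arm that can be added to the $i-1$ heaviest arms of $B$ weighs at most $1+\eta$ times the $i$-th heaviest. Indeed, if $B-k+j$ is a base, then $j$ can be added to the arms that precede $k$.

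**Matroid semi-bandits.** Arm $k$ has mean $\mu_k$ and rewards in $[a,b]$, where $0<a<b$. Rewards are i.i.d. across rounds. The learner plays a base $B_t$ in round $t$ and observes the rewards of its arms. For a fixed optimal base $B^\star$, the regret is
$$R(T)=\mathbb E\sum_{t\le T}\big(\mu(B^\star)-\mu(B_t)\big).$$

**Confidence radii.** Let $N_k(t)$ count the pulls of $k$ up to round $t$. Let $\tilde\mu_k(s)$ be the mean of its first $s$ observations, with the sequence of observations continued beyond round $T$ by fresh samples. Put $\lambda_t=\sqrt{1.5(b-a)^2\log t}$. For each sign and each fixed $s$, Hoeffding's inequality gives
$$\mathbb P\big[\pm(\tilde\mu_k(s)-\mu_k)>\lambda_t/\sqrt s\,\big]\le e^{-2\lambda_t^2/(b-a)^2}=t^{-3}.\tag{1}$$

## 3 Related Works

**Regret analysis.** Charging regret through a bijection between the played and optimal bases is due to Kveton et al. (2014), whose proof TOA adapt. Our bijection is a form of Gale's (1968) comparison of sorted bases. The union bound over sample sizes is that of Auer et al. (2002). Summing confidence radii is a standard device, used for semi-bandits by Wang and Chen (2017). Joulani et al. (2013) showed that delay costs UCB only an additive term.

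**Saving computation.** Kim et al. (2025) obtain gap-free regret bounds with $O(K\log\log T)$ optimization calls. Delage and Gaudel (2025) consult the matroid in $O(\log\log T)$ rounds in expectation, while computing $K$ indices per round. For Bernoulli rewards, Nguyen and Dam (2026) attain the optimal asymptotic constant with finitely many independence queries in expectation. These works limit how often the matroid is consulted, whereas Table 1 limits the work in every round.

Spreading a recomputation over many steps is the global rebuilding technique (Overmars, 1983). Geometric grids on a parameter are familiar from parametric optimization (Bazgan et al., 2022). Our contribution is to show that these elementary tools suffice for the results of TOA.

## 4 Maintaining a Base over Inner Product Weights

### 4.1 Problem Setting and Technical Result

Each arm has a feature $f_k=(\alpha_k,\beta_k)$ with $\alpha_k\in\{0\}\cup[\alpha_{\rm lb},\alpha_{\rm ub}]$ and $\beta_k\in\{0\}\cup[\beta_{\rm lb},\beta_{\rm ub}]$, for known positive bounds. Update-Feature changes one feature. Find-Base receives a query $q\in\mathbb R_+^2$ and returns a base for the weights $\langle f_k,q\rangle$. For $\epsilon\in(0,1)$, put
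$$\rho=\max\{2,\ \alpha_{\rm ub}/\alpha_{\rm lb},\ \beta_{\rm ub}/\beta_{\rm lb}\},\qquad W=\epsilon^{-1}\log(\rho/\epsilon).$$

**Theorem 4.1.** *After initialization in time $O(W\mathcal T_{\rm init})$, Update-Feature can be performed in time $O(W\mathcal T_{\rm update})$, and Find-Base can return an $\epsilon$-stable base in time $O(W+D)$.*

By Lemma 5.2 below, the weight of this base is within a factor $1+\epsilon$ of the maximum. TOA's bounds have $\mathrm{poly}(\epsilon^{-1}\log\rho)$ in place of $W$, and their construction keeps $O((\epsilon^{-1}\log\rho)^4)$ copies of $\mathcal A$.

### 4.2 Rounding the Query

*Proof.* Rescale the two feature coordinates, and the query inversely, so that features lie in $(\{0\}\cup[1,\rho])^2$. Let $r_i=(1+\eta)^{-i}$ for $0\le i\le M$, where $M=O(W)$ is the first index with $r_M\le\eta/\rho$. For each direction $h=(1,r_i)$ or $h=(r_i,1)$, keep a copy of $\mathcal A$ with weights $\langle f_k,h\rangle$. Pass every update to all copies.

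For $q=0$, any base will do. Otherwise, by scaling and symmetry, let $q=(1,x)$ with $0\le x\le1$. Take the smallest $r_i\ge x$ and return the base kept for $h=(1,r_i)$. The time bounds are immediate.

Stability follows once we show, for all $f=(\alpha,\beta)$ and $f'=(\alpha',\beta')$ in $(\{0\}\cup[1,\rho])^2$, that
$$\langle f',h\rangle\le(1+\eta)\langle f,h\rangle\ \Longrightarrow\ \langle f',q\rangle\le(1+\epsilon)\langle f,q\rangle.\tag{2}$$
If $i<M$, then $r_i\le(1+\eta)x$. If $i=M$ and $\alpha\ge1$, then $r_i\beta\le\eta\alpha$. In both cases $\langle f,h\rangle\le(1+\eta)\langle f,q\rangle$, and (2) follows because $\langle f',q\rangle\le\langle f',h\rangle$.

If $i=M$ and $\alpha=0$, the hypothesis of (2) gives $\alpha'\le(1+\eta)\eta<1$. Hence $\alpha'=0$ and $\beta'\le(1+\eta)\beta$, which again gives (2). ∎

## 5 The Algorithms and Their Regret

Both algorithms receive the horizon $T$ and an integer $m\ge1$, and set $\epsilon=\log^{-m}T$. Both first spend at most $K$ rounds pulling every arm, and then set up their data. As in TOA, this initialization counts toward the regret but not toward the per-round time.

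**`FasterCUCB` (TOA).** Store the features $f_k=(\tilde\mu_k(N_k),N_k^{-1/2})\in[a,b]\times[T^{-1/2},1]$. In round $t$, play Find-Base$((1,\lambda_t))$ and update the features of the pulled arms. We allow either TOA's data structure or that of Section 4.

**`DelayedCUCB`.** Store the array $U_k=\tilde\mu_k(N_k)+\lambda_T/\sqrt{N_k}$, whose entries change only for pulled arms. A *job* copies this array entry by entry and computes an $\epsilon$-stable base for the copy, for example a maximum-weight base. Let $G$ bound the number of steps in a job.

1. Run one job at the end of initialization.
2. Split the remaining rounds into blocks of $p=\lceil K/2\rceil$ rounds.
3. Throughout a block, play the output of the previous job. Meanwhile, run a new job for $\lceil G/p\rceil$ steps per round.

### 5.1 Per-round Time Complexity

For `FasterCUCB`, we have $W=O(\log^{m+1}T)$ when $a,b,m$ are fixed. Theorem 4.1 then gives $O(D\log^{m+1}(T)\,\mathcal T_{\rm update})$ time per round.

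A round of `DelayedCUCB` takes $O(D+G/K)$ time. The last column of Table 1 follows from three choices of job.

- For uniform, partition and graphical matroids, the greedy algorithm gives $G=O(K\log K)$.
- Given $\mathcal A$, updating all $K$ weights gives $G=O(K\mathcal T_{\rm update})$.
- For a transversal matroid, number the arms $1,\dots,K$ in nondecreasing order of weight, and give each edge the number of its arm. The arms covered by a maximum-weight matching form a base that is $0$-stable for the numbers, hence for the weights. In a bipartite graph with $n$ vertices and integer weights at most $N$, such a matching can be found in $O(|E|\sqrt n\log(nN))$ time (Gabow and Tarjan, 1989). The $2D$ endpoints of a maximum matching cover all edges, so $|E|\le2DK$. Thus $G=O(DK^{3/2}\log K)$.

### 5.2 Regret Upper Bound

**Notation.** For $k\notin B^\star$, let $J_k=\{j\in B^\star:\mu_j>\mu_k\}$. Let $S$ be the set of those $k$ with $J_k\ne\emptyset$. We assume $S\ne\emptyset$, since otherwise the regret is zero. For $k\in S$, put
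$$\Delta_k=\min_{j\in J_k}(\mu_j-\mu_k),\qquad \Gamma_k=\sum_{j\in J_k}(\mu_j-\mu_k),\qquad \delta_k=\frac{\mu_k+\Delta_k}{1+\epsilon}-\mu_k.$$
Finally, let $\Delta_{\min}=\min_{k\in S}\Delta_k$ and $T_0=\max\{K,\exp((b/\Delta_{\min})^{1/m})\}$.

**Theorem 5.1.** *For every $T$, both `FasterCUCB` and `DelayedCUCB` satisfy*
$$R(T)\le\sum_{k\in S}\left(\frac{12(b-a)^2\Delta_k\log T}{\delta_k^2}+\Gamma_k\Big(T_0+\frac1T+\frac{\pi^2}6\Big)\right)+DbT_0.\tag{3}$$

This is the bound of TOA's Theorem 5.1, term for term. Since $\delta_k\to\Delta_k$ as $T\to\infty$, it yields
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k\in S}\frac{12(b-a)^2}{\Delta_k}.\tag{4}$$

**Useful lemmas.** We need one fact about matroids and one about the algorithms.

**Lemma 5.2.** *Let $B$ be $\epsilon$-stable for $w$, and let $B'$ be any base. List $B\setminus B'$ as $k_1,\dots,k_r$ and $B'\setminus B$ as $j_1,\dots,j_r$, both by nonincreasing weight. Then $w_{j_i}\le(1+\epsilon)w_{k_i}$ for every $i$.*

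*Proof.* Let $C=B\cap B'$. Augment $C\cup\{k_1,\dots,k_{i-1}\}$ from $C\cup\{j_1,\dots,j_i\}$. This adds some $j_u$ with $u\le i$. Now augment from $B$ until a base is reached. That base is $B-k_v+j_u$ for some $v\ge i$. Hence
$$w_{j_i}\le w_{j_u}\le(1+\epsilon)w_{k_v}\le(1+\epsilon)w_{k_i}.\qquad∎$$

Call a learner *$(\epsilon,L)$-optimistic* if, in every round $t$ after initialization, $B_t$ is $\epsilon$-stable for some weights
$$U_k(t)=\tilde\mu_k(n_k)+\frac{\ell}{\sqrt{n_k}},\qquad \max\{1,N_k(t-1)-L\}\le n_k\le N_k(t-1),\qquad\lambda_t\le\ell\le\lambda_T.$$

**Lemma 5.3.** *`DelayedCUCB` is $(\epsilon,K)$-optimistic, and `FasterCUCB` is $(\epsilon,0)$-optimistic.*

*Proof.* The entries that determine the current base of `DelayedCUCB` miss at most $2p-1\le K$ rounds of observations. For `FasterCUCB` with the structure of Section 4, the claim is Theorem 4.1.

For TOA's own structure we repeat their check, which uses only its definition. It rounds $f_k$ to a grid point $g_k$ with $f_k\le g_k\le(1+\eta)f_k$ coordinatewise. It cuts the plane into open cells by the lines $\langle y-y',\cdot\rangle=0$, where $y\ne y'$ range over the grid points and their multiples by $1/(1+\eta)$. It answers $q$ with the base $B$ kept by $\mathcal A$ for the weights $\langle g_k,h\rangle$, where $h$ lies in a cell whose closure contains $q$.

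Suppose $B-k+j$ is a base. The linear form $\langle g_k-g_j/(1+\eta),\cdot\rangle$ is nonnegative at $h$ and has constant sign on the cell, so it is nonnegative at $q$. Therefore
$$\langle f_j,q\rangle\le\langle g_j,q\rangle\le(1+\eta)\langle g_k,q\rangle\le(1+\epsilon)\langle f_k,q\rangle.\qquad∎$$

### 5.3 Proof of Theorem 5.1

If $T\le T_0$, then $R(T)\le DbT_0$. Otherwise $\epsilon<\Delta_{\min}/b$. We show that, for any such $\epsilon$, every $(\epsilon,L)$-optimistic learner satisfies
$$R(T)\le DbK+\sum_{k\in S}\left(\frac{8\lambda_T^2\Delta_k}{\delta_k^2}+(L+1)\Gamma_k\right).\tag{5}$$
By Lemma 5.3 this implies (3), because $L\le K\le T_0$ and $8\lambda_T^2=12(b-a)^2\log T$.

Initialization costs at most $DbK$. In a later round $t$, Lemma 5.2 pairs the arms $k\in B_t\setminus B^\star$ with the arms $j\in B^\star\setminus B_t$ so that $U_j(t)\le(1+\epsilon)U_k(t)$. The regret of the round is the sum of $\mu_j-\mu_k$ over these pairs. *Charge* each positive term to its arm $k$, which lies in $S$, and discard the other terms.

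Fix $k\in S$, and label a charge to $k$ in round $t$ by $n=N_k(t-1)-L$. Every charge comes with a pull of $k$, so the labels are distinct. We split the charges into three kinds.

*Early charges.* These are the charges with $n\le0$, that is, $1\le N_k(t-1)\le L$. There are at most $L$ of them, so they total at most $L\Gamma_k$.

*Unlucky charges.* A charge with partner $j$ in round $t$ is unlucky if, for some $s<t$,
$$\tilde\mu_j(s)<\mu_j-\lambda_t/\sqrt s\qquad\text{or}\qquad\tilde\mu_k(s)>\mu_k+\lambda_t/\sqrt s.$$
For fixed $j$ and $t$, (1) bounds the probability of this event by $2(t-1)/t^3\le2/(t(t+1))$. These bounds sum to $1$ over $t\ge2$. Summing over $j\in J_k$, the unlucky charges total at most $\Gamma_k$ in expectation.

*Remaining charges.* Here $1\le n\le n_k$ and neither deviation occurs, so
$$\frac{\mu_j}{1+\epsilon}\le\frac{U_j(t)}{1+\epsilon}\le U_k(t)\le\mu_k+\frac{2\lambda_T}{\sqrt n}.$$
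Let $\Delta=\mu_j-\mu_k\ge\Delta_k$ be the size of the charge. Then
$$\frac{2\lambda_T}{\sqrt n}\ \ge\ \frac{\Delta-\epsilon\mu_k}{1+\epsilon}\ \ge\ \frac{\Delta}{\Delta_k}\cdot\frac{\Delta_k-\epsilon\mu_k}{1+\epsilon}\ =\ \frac{\Delta\,\delta_k}{\Delta_k},$$
and $\delta_k>0$ because $\epsilon\mu_k\le\epsilon b<\Delta_k$. With $c=2\lambda_T\Delta_k/\delta_k$, we obtain
$$\Delta_k\le\Delta\le c/\sqrt n.$$
In particular $n\le(c/\Delta_k)^2$. Since the labels are distinct and $\sum_{1\le n\le x}n^{-1/2}\le2\sqrt x$, these charges total at most
$$\sum_{1\le n\le(c/\Delta_k)^2}\frac c{\sqrt n}\le\frac{2c^2}{\Delta_k}=\frac{8\lambda_T^2\Delta_k}{\delta_k^2}.$$

Adding the three kinds over $k\in S$ proves (5). ∎

## 6 Conclusion

One charging argument handles both approximation and delay, and delay alone gives sublinear time with the regret bound of TOA. Inequality (5) also shows what each method pays. `FasterCUCB` does not need the terms $\Gamma_kT_0$ in (3). `DelayedCUCB` pays $K\Gamma_k$, but with an exact solver one may take $\epsilon=0$ in (5), so that $\delta_k=\Delta_k$. A natural next question is whether the same schedule preserves the optimal constant of KL-based indices.

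## Appendix A: Approximation in Total Weight Only

Suppose that, instead of stability, $\mathcal A$ guarantees only $w(B')\le(1+\eta)w(B)$ for its base $B$ and every base $B'$. The matching algorithm of Gupta and Peng (2013), which TOA cite for transversal matroids, has a guarantee on total weight. Nothing in the main text depends on this appendix.

### A.1 The Finite-time Bound Fails

Take a partition matroid with $D\ge4$ parts of two arms each. In every part, the first arm always pays $2$ and the second always pays $1$. Set $a=1/2$, $b=2$, $m=1$ and $T=D^3$. Then $T_0=2D$ and $|S|=\Gamma_k=D$, so the right side of (3) is $O(D^3)$.

Let $\mathcal A$ compute a maximum-weight base and select its $\lfloor\eta D/2\rfloor$ lightest arms. In the parts of those arms, let it output the second arm. This loses at most a fraction $\eta/2$ of the weight, which is allowed because $(1-\eta/2)(1+\eta)\ge1$.

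Every round of `FasterCUCB` after initialization now has regret at least $\lfloor D/(6\log T)\rfloor$. Hence $R(T)=\Omega(D^4/\log D)$, which contradicts (3) for large $D$.

### A.2 What Remains True

**The data structure.** The construction of Section 4 still returns a base within a factor $1+\epsilon$ of the maximum total weight. If no feature coordinate is zero, as in the bandit problem, apply (2) to the average features of $B$ and $B'$, which lie in $[1,\rho]^2$. If zeros are allowed, replace $\rho$ by $D\rho$ and apply (2) to the summed features. This last case adds $\epsilon^{-1}\log D$ to $W$, a term that TOA's statement does not have.

**The asymptotic bound.** Suppose Find-Base is $(1+\epsilon)$-approximate in total weight. All indices of `FasterCUCB` lie in $[a,b+\lambda_T]$. So whenever $B_t-k+j$ is a base,
$$U_j(t)-U_k(t)\le\epsilon\sum_{i\in B_t}U_i(t)\le\epsilon'\,U_k(t),\qquad\text{where }\epsilon'=\frac{D(b+\lambda_T)}{a\log^mT}.$$
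The learner is thus $(\epsilon',0)$-optimistic. Since $m\ge1$ and $\lambda_T=O(\sqrt{\log T})$, we have $\epsilon'\to0$ as $T\to\infty$. Applying (5) with $\epsilon'$ in place of $\epsilon$ proves (4).
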